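# A Tail Dichotomy for Minimum Description Length Lossy Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the price of universality for memoryless sources in $\mathbb R^d$ that must be reproduced within squared error $D$, when only a tail bound $E\exp(\beta|X|^\alpha)\le M$ is known and $M$ is sufficiently large.

There is a sharp threshold at the Gaussian law whose total variance is $D$. For tail bounds lighter than this law the price is of order $(\log n)^d$ per block of length $n$. For heavier Gaussian bounds it jumps to $(\log n)^{d+1}$, and for $\alpha<2$ it is $(\log n)^{1+d/2+d/\alpha}$. The threshold case itself is not treated.

For sources on the unit ball we find the order jointly in $n$ and $D$, for $D$ between a small negative power of $n$ and a small constant. It changes form at $D\asymp1/\log n$.

A single lossy Minimum Description Length (MDL) code, which penalizes the number of reproduction letters, attains all of these rates.

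## 1 Introduction

The basic question about a universal code is how much longer its descriptions must be than those of a code designed for the true source. Madiman, Harrison and Kontoyiannis [1] proposed that in lossy compression the object to be learned is the optimal *reproduction* distribution, and that it should be selected by penalized lossy likelihood. Their model selection results concern parametric examples and finite alphabets. But the proposal has most to offer for analog data, where the sources form an infinite-dimensional class and the optimal reproductions may be far simpler. We determine how much simpler they are.

More precisely, let both alphabets be $\mathbb R^d$. For $x=x_1^n$, write $\hat P_x$ for its empirical distribution and
$$B(x,D)=\Big\{y_1^n:\sum_{i=1}^n|x_i-y_i|^2\le nD\Big\}.$$
A *code at level $D$* is a measurable quantizer that maps every $x$ to a point of $B(x,D)$ in a countable codebook, followed by a binary prefix-free encoder. Its length $L_n(x)$ is measured in nats.

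Let $L_n^*(P,D)$ be the infimum of $EL_n(X_1^n)$ over such codes when the $X_i$ are i.i.d. with known law $P$. The *price of universality* of a class $\mathcal P$ is
$$\Delta_n(\mathcal P,D)=\inf_{\text{codes}}\ \sup_{P\in\mathcal P}\ \big[E_PL_n(X_1^n)-L_n^*(P,D)\big]. \tag{1}$$
Under regularity conditions $L_n^*$ exceeds $nR(P,D)$, where $R$ is the rate-distortion function, by order $\log n$ [4][5]. In the worst case the excess can be of order $\sqrt n$ even for a known source [6]. Definition (1) isolates the cost of not knowing $P$.

On finite alphabets $\Delta_n=O(\log n)$; see [2][6][7]. Envelope classes on countable alphabets are studied in [8]. For bounded real sources, Linder, Lugosi and Zeger [9] obtained fixed-rate codes with per-letter redundancy $O(\sqrt{\log n/n})$. Parametric families of densities are treated in [10]. We know of no published matching bounds on (1) for the classes considered here.

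Our analysis starts from the discreteness of optimal reproductions found by Fix [12] and Rose [13]. The optimization involved is also that of nonparametric maximum likelihood for Gaussian mixtures. For scalar data of range $a$, in noise units, the solution has $O(a^2)$ atoms [14], and the underlying count of modes is sharp [15]. For $d\ge2$ the number of atoms can be unbounded [16]. Approximating a general compactly supported mixing distribution to statistical accuracy takes order $(\log n/\log\log n)^d$ atoms [18][19].

We show that optimal reproductions need only order $a^2(\log n)^{d-1}$ atoms when $1\le a^2\le\log n$, and that no code can improve on the order of the resulting description length.

Sections 2–4 contain the preliminaries and statements, and Sections 5–7 the proofs. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$, and $n$ is sufficiently large. We write $\mathbb B_r$ for the closed ball of radius $r$ about the origin of $\mathbb R^d$.

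## 2 Inference and the Optimal Reproduction

For a slope $\lambda>0$, a probability measure $Q$ and a positive measure $f\neq0$, define
$$Z_Q(x)=\int e^{-\lambda|x-y|^2}Q(dy),\qquad G_f(y)=\int e^{-\lambda|x-y|^2}f(dx).$$
Call $f$ *admissible* if $G_f\le1$ on $\mathbb R^d$, and call $\{G_f=1\}$ its *contact set*. For admissible $f$, the function $G_f$ is entire and $|G_f(y)|\le e^{\lambda|\operatorname{Im}y|^2}$. Put
$$V_y(dx)=\frac{e^{-\lambda|x-y|^2}f(dx)}{G_f(y)},\qquad D_f(y)=\int|x-y|^2\,V_y(dx).$$

We use the standard variational description of $R$ [11]. Let $P$ have a finite second moment, and set $J_P(\lambda)=\min_Q\int-\log Z_Q\,dP$, with $J_P(0)=0$. For a minimizer $Q$, the measure $f=P/Z_Q$ is admissible and $Q$ is carried by its contact set. Moreover,
$$R(P,D)=\max_{\lambda\ge0}\,[J_P(\lambda)-\lambda D]. \tag{2}$$
If $D<\operatorname{Var}(P):=E|X-EX|^2$, then some maximizing $\lambda>0$ and minimizing $Q$ satisfy $\int D_f\,dQ=D$. We call $(\lambda,Q)$ an *optimal pair*.

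At a contact point $y$, the equation $\nabla G_f=0$ says that $V_y$ has mean $y$. Hence $Q$ lies in the closed convex hull of the support of $P$, and its second moment is at most that of $P$. The Laplacian of $G_f$ is nonpositive at $y$, which says that $D_f(y)\le d/(2\lambda)$. Consequently
$$\lambda\le\frac d{2D},\qquad R(P,D)\le R(P,D')+\frac d{2D}(D'-D)\quad\text{for }D'\ge D. \tag{3}$$

Next we record a form of the code–distribution correspondence of [2]. Given a code at level $D$ and an admissible $f$, let
$$\mathsf M(dx)=e^{-L_n(x)-n\lambda D}f^n(dx).$$
On the cell of a codeword $y=y_1^n$, whose length we denote by $L_n(y)$,
$$\mathsf M\le e^{-L_n(y)}\,V_{y_1}\times\dots\times V_{y_n}. \tag{4}$$
By Kraft's inequality, $\mathsf M$ has total mass at most one.

**Lemma 1 (Benchmark).** *If $P$ has a finite second moment, then*
$$L_n^*(P,D)\ge nE\,R(\hat P_X,D)-\log n-d/2.$$

*Proof.* For $1\le j\le n$ let $\lambda_j=jd/(2nD)$, and let $Z_j$ correspond to a minimizer in $J_P(\lambda_j)$. Put $W_j=-\sum_i\log Z_j(X_i)-n\lambda_jD$. Since $J$ is increasing in $\lambda$, (2) and (3) give $nR(\hat P_X,D)\le\max_jW_j+d/2$. For any code, (4) with $f=P/Z_j$ gives $Ee^{W_j-L_n}\le1$. By Jensen's inequality, $E\max_j(W_j-L_n)\le\log n$. ∎

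## 3 A Nonparametric Lossy MDL Code

Choose units so that $D=1$. Given $x$, let $u$ be the least power of two exceeding $n+\max_i|x_i|$. Let $\mathcal Q_u$ be the set of distributions on $\mathbb B_{2u}\cap u^{-20d}\mathbb Z^d$ whose weights are multiples of $u^{-20d}$. Write $k(Q)$ for the number of atoms of $Q$. Following [1], define the lossy MDL estimate
$$\hat Q=\arg\min_{Q\in\mathcal Q_u}\big[-\log Q^n(B(x,1-1/n))+C_1k(Q)\log u\big]. \tag{5}$$
Here $C_1=C_1(d)$ is large enough for the penalty to pay for a prefix-free description of $u$ and $Q$. The *lossy MDL code* sends $u$ and $\hat Q$, followed by an index into a fixed codebook generated from $\hat Q^n$, as described in Section 5. It depends only on $n$, $d$ and $D$.

All our rates are expressed through the function
$$\Phi(\mu,\ell)=\begin{cases}\mu\,\ell^{d},&1\le\mu\le\ell,\\ \mu^{d/2}\,\ell^{1+d/2},&\mu\ge\ell\ge1.\end{cases}$$
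It is increasing in both arguments, and doubling either one changes it by a bounded factor.

**Theorem 1 (Individual sequences).** *Let $\mu=1+\max_i|x_i|^2/D$. The lossy MDL code operates at level $D$ and has the following properties for every $x\in(\mathbb R^d)^n$.*

1. *For $n\ge n_0(d)$,*
$$L_n(x)\le nR(\hat P_x,D)+C\,\Phi(\mu,\log(n\mu)).$$
2. *Let $\beta>d/(2D)$ and $\mu'=1+\log\int e^{\beta|v|^2}\hat P_x(dv)$. With $C$ and $n_0$ depending also on $\beta D$,*
$$L_n(x)\le nR(\hat P_x,D)+C\,\Phi(\mu',\log(n\mu')).$$

By Chernoff's bound and (2), $-\log Q^n(B(x,D))\ge nR(\hat P_x,D)$ for every $Q$. So the theorem also compares an actual code-length with the idealized length given by lossy maximum likelihood over *all* i.i.d. reproduction distributions.

## 4 Two Dichotomy Theorems

Let $\mathcal P(\alpha,\beta,M)$ be the class of all laws on $\mathbb R^d$ with $E\exp(\beta|X|^\alpha)\le M$. No density or smoothness is assumed.

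**Theorem 2 (Tail dichotomy).** *Fix $d\ge1$ and $D,\alpha,\beta>0$, and let $M\ge M_0(d,D,\alpha,\beta)$. As $n\to\infty$, with implied constants depending on these parameters,*
$$\Delta_n(\mathcal P(\alpha,\beta,M),D)\asymp\begin{cases}(\log n)^d,&\alpha>2,\ \text{ or }\ \alpha=2\text{ and }\beta>d/(2D),\\ (\log n)^{d+1},&\alpha=2\text{ and }\beta<d/(2D),\\ (\log n)^{1+d/2+d/\alpha},&\alpha<2.\end{cases}$$

**Theorem 3 (Resolution dichotomy).** *Let $\mathcal P_1$ be the class of all laws on $\mathbb B_1$. There are $c,C,D_0,n_0$, depending only on $d$, such that for $n\ge n_0$ and $n^{-1/(20d)}\le D\le D_0$,*
$$c\,\Phi(1/D,\log n)\le\Delta_n(\mathcal P_1,D)\le C\,\Phi(1/D,\log n).$$

The lossy MDL code attains every upper bound in these theorems, without being told the class.

**Example 1. Scalar tails.** Take $d=1$, $\alpha=2$ and $\beta=1/(2\sigma^2)$. If $\sigma^2<D$, the price is of order $\log n$, as for a finite alphabet. If $\sigma^2>D$, it is of order $(\log n)^2$. For exponential tails it is of order $(\log n)^{5/2}$. The jump occurs because a tail lighter than the distortion noise attracts no distant reproduction letters, however far the data extend.

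**Example 2. Sources on an interval.** For $d=1$ and $1/\log n\le D\le D_0$, the price is of order $D^{-1}\log n$. In terms of the penalty $\frac12k\log n$ of [1], the worst-case dimension $k$ is of order $1/D$. This is the *square* of the number of levels of a uniform quantizer with that distortion.

We do not determine the leading constants, or the order when $\alpha=2$ and $\beta=d/(2D)$.

## 5 Proofs of the Upper Bounds

**Lemma 2 (Few letters suffice).** *Let $f$ be admissible and let $r,\ell\ge1$. Suppose that $G_f(y)\le1/2$ whenever $\sqrt\lambda\,|y|\ge r$. For every distribution $Q$ on the contact set $S$ there is a distribution $\tilde Q$ on $S$, with at most $C\Phi(r^2,\ell)/\ell$ atoms, such that $|\int h\,d(Q-\tilde Q)|\le e^{-\ell}$ for all*
$$h(y)=(\lambda|x-y|^2)^je^{-\lambda|x-y|^2},\qquad x\in\mathbb R^d,\quad j\in\{0,1\}.$$

*Proof.* Rescale so that $\lambda=1$. By Carathéodory's theorem it suffices to find a linear space of dimension at most $C\Phi(r^2,\ell)/\ell$ that approximates every $h$ on $S$ within $e^{-\ell}/2$. Each $h$ is entire, with $|h(y)|\le e^{2|\operatorname{Im}y|^2}$.

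If $r^2\ge\ell$, we use local moment matching as in [17]. Cover $\mathbb B_r$ by $C(r/\sqrt\ell)^d$ cubes of side $\sqrt\ell$. By Cauchy's estimates, Taylor polynomials of degree $C\ell$ suffice on each cube. The total dimension is at most $Cr^d\ell^{d/2}$.

If $r^2\le\ell$, we use an interpolation determinant, in the spirit of [20]. Take a real $y_0$ with $|y_0|=r$, and set
$$v=\frac{y-y_0}{20r},\qquad g=\frac{1-G_f}{1-G_f(y_0)}.$$
In the variable $v$ we have $g(0)=1$, $g=0$ on $S$, and $S\subset\{|v|\le1/10\}$. On the unit polydisc, $|g|$ and all the $|h|$ are at most $e^b$, for an integer $1\le b\le Cr^2$.

Let $I=\{0,\dots,m-1\}^d$ and $N=bm^{d-1}$. Take any $h_1,\dots,h_N$ from the family and any $v_1,\dots,v_N\in S$. Form the square matrix that pairs

- the functions $gv^\gamma$ $(\gamma\in I)$ and $h_1,\dots,h_N$, with
- the Taylor coefficient functionals indexed by $I$ and the evaluations at $v_1,\dots,v_N$.

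This matrix is block triangular, and its first block is triangular with unit diagonal. Its determinant is therefore $\det[h_i(v_j)]$.

Subtract from each evaluation its Taylor terms indexed by $I$. This does not change the determinant. In the Hardy space of the polydisc, where the monomials are orthonormal, the modified evaluations have norm at most $C10^{-m}$. A determinant of pairings is bounded by the product of the norms of all the functions and functionals. Hence
$$|\det[h_i(v_j)]|\le e^{bm^d}(Ce^b10^{-m})^N=\big(Ce^b(e/10)^m\big)^N\le\eta^N,$$
where $\eta=e^{-\ell}/4$ and $m=\lceil C'\ell\rceil$ with $C'$ large.

We finish with the maximal-volume argument [21]. Let $\Gamma_j$ be the supremum of the absolute values of such $j\times j$ determinants, with $\Gamma_0=1$. Take the first $j$ with $\Gamma_{j+1}\le\eta\Gamma_j$. Then $j<N$ and $\Gamma_j>0$. Choose $j$ functions and points whose determinant has absolute value at least $\Gamma_j/2$, and interpolate any $h$ at these points by these functions. The error at a point of $S$ is a ratio of determinants of sizes $j+1$ and $j$, so it is at most $2\eta$. Finally, $N\le Cr^2\ell^{d-1}$. ∎

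**Proof of Theorem 1.** Take $D=1$.

*The codebooks.* Fix $u$, $Q$ and an integer $j\ge0$. Consider all $x\in\mathbb B_u^n$ with $Q^n(B(x,1-1/n))\ge e^{-j}$. This set contains a Euclidean net of radius $1/(2\sqrt n)$ with at most $u^{Cn}$ points.

With positive probability, $\lceil C'e^jn\log u\rceil$ independent draws from $Q^n$ cover every net point at level $1-1/n$. They then cover the whole set at level 1. Fix one such codebook for each $(u,Q,j)$.

Positive probabilities under $Q^n$ are at least $u^{-20dn}$, so sending the least valid $j$ costs $O(\log u)$. Thus $L_n(x)$ is at most the minimum in (5) plus $C\log u$.

*A candidate in (5).* Put $D'=1-3/n$. If $\operatorname{Var}(\hat P_x)\le D'$, a point mass at the rounded mean suffices. Otherwise let $(\lambda,Q^*)$ be an optimal pair for $\hat P_x$ at level $D'$, with $f=\hat P_x/Z_{Q^*}$. We have
$$1/(2u^2)\le\lambda\le d,\qquad Z_{Q^*}(x_i)\ge1/n.$$
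The upper bound on $\lambda$ is (3). If $2\lambda u^2<1$, the Hessian $-2\lambda I+4\lambda^2\operatorname{Cov}(V_y)$ of $\log G_f$ would be negative definite. Then $Q^*$ would be a point mass, contrary to $\operatorname{Var}(\hat P_x)>D'$. The last bound follows from $G_f(x_i)\le1$.

Let $\rho=\max_i|x_i|$. Projection onto $\mathbb B_\rho$ shows that $G_f(y)\le e^{-\lambda(|y|-\rho)^2}$ for $|y|\ge\rho$. So Lemma 2 applies with $r^2\le C\mu$.

For part 2, (3) gives $\beta\ge(1+2\eta)\lambda$ for large $n$, where $\eta=\eta(\beta,d)>0$. Let $\hat M=e^{\mu'-1}$, and let $s^2$ be the second moment of $\hat P_x$. Jensen's inequality gives $\lambda s^2\le\log\hat M$ and $Z_{Q^*}(v)\ge e^{-\lambda(|v|+s)^2}$. Also
$$(|v|+s)^2-|v-y|^2\le(1+2\eta)|v|^2+(1+1/\eta)s^2-\tfrac\eta{1+\eta}|y|^2.$$
Therefore
$$G_f(y)\le\hat M^{2+1/\eta}\exp\big(-\tfrac{\eta}{1+\eta}\lambda|y|^2\big), \tag{6}$$
and Lemma 2 applies with $r^2\le C\mu'$.

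Apply the lemma with $\ell=13\log u$, and round atoms and weights to obtain $Q\in\mathcal Q_u$. Its penalty is at most $C\Phi(r^2,\log u)$. For each $i$, the integrals of $e^{-\lambda|x_i-y|^2}$ and $|x_i-y|^2e^{-\lambda|x_i-y|^2}$ under $Q$ and $Q^*$ differ by at most $u^{-10}$.

*Its lossy likelihood.* Let the $Y_i$ be independent with laws $e^{-\lambda|x_i-y|^2}Q(dy)/Z_Q(x_i)$, and let $T=\sum_i|x_i-Y_i|^2$. Then $|ET-(n-3)|\le1/2$ and $0\le T\le9nu^2$. It follows that
$$\Pr(T\le n-1)\ge\frac1n,\qquad \Pr(T\ge n-4)\ge\frac1{18nu^2}.$$
In addition, $\Pr(\lambda|x_i-Y_i|^2>10\log u)\le2nu^{-10}$.

Take two independent copies of $Y_1^n$. With probability at least $u^{-5}$, the first has $T\le n-1$, the second has $T\ge n-4$, and all summands of both are at most $w=10\lambda^{-1}\log u$. Pass from the first copy to the second one coordinate at a time. On this event, one of the $n+1$ resulting strings has $T\in[n-4-w,\,n-1]$. All these strings have the same law, so this interval has probability at least $u^{-7}$. Hence
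$$Q^n(B(x,1-1/n))=E\big[e^{\lambda T};T\le n-1\big]\prod_iZ_Q(x_i)\ge u^{-17}e^{\lambda(n-4)}\prod_iZ_Q(x_i).$$
The negative logarithm of the right side is at most $nR(\hat P_x,D')+C\log u$. By (3), this is at most $nR(\hat P_x,1)+C\log u$.

Finally, $\log u\asymp\log(n\mu)$. In part 2 we have $\beta\rho^2\le\log n+\mu'$, so $\log u\le C\log(n\mu')$. ∎

**Upper bounds in Theorems 2 and 3.** By Lemma 1 it suffices to bound the expected remainder in Theorem 1. For Theorem 3 use part 1, with $\mu\le2/D$.

Suppose $\alpha=2$ and $\beta>d/(2D)$. Then $Ee^{\mu'}\le eM$ and $\Phi(\mu',\log(n\mu'))\le(\mu')^{d+1}(\log n)^d$, so part 2 applies. Every class with $\alpha>2$ is contained in a class of this kind.

In the remaining cases, $E\exp(\beta\max_i|X_i|^\alpha)\le nM$. Thus each moment of $\mu/(\log n)^{2/\alpha}$ is bounded, uniformly in $n$ and $P$. Part 1 then gives the order $\Phi((\log n)^{2/\alpha},\log n)=(\log n)^{1+d/2+d/\alpha}$. ∎

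## 6 Proofs of the Lower Bounds

We adapt Rissanen's argument [3], after showing that the *output* of a good lossy code identifies the source within suitable families. For a signed measure $\nu$ we use the kernel norm [23]
$$\|\nu\|^2=\iint e^{-\lambda|x-x'|^2}\nu(dx)\,\nu(dx').$$
This is a Hilbert norm in which point masses have norm one. In particular $|\int e^{-\lambda|x-y|^2}\nu(dx)|\le\|\nu\|$ for every $y$.

**Lemma 3 (Converse).** *Let $f$ be admissible, with $\lambda D\le d/2$, and let $Q_1,\dots,Q_N$ be finitely supported. Let $P_j$ be the law of $X$ when $Y\sim Q_j$ and $X\sim V_Y$. Suppose that, for all $j$:*

*i. $G_f\ge e^{-1/n}$ on the support of $Q_j$;*

*ii. $(1-1/n)D\le E|X-Y|^2\le D$ and $E|X-Y|^4\le CD^2$;*

*iii. $\|P_i-P_j\|>4n^{-1/5}$ for $i\ne j$;*

*iv. $L_n^*(P_j,D)\le nE_{P_j}R(\hat P_X,D)+\sqrt n$.*

*Then, for large $n$, $\ \Delta_n(\{P_1,\dots,P_N\},D)\ge\min\{\sqrt n,\ \frac12\log N-2\}$.*

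*Proof.* We may assume that the code satisfies $E_{P_j}L_n\le L_n^*(P_j,D)+\sqrt n$ for all $j$.

Use the conditional law of $Y$ given $X$ as a test channel for $\hat P_X$. The resulting mutual information has expectation at most $I(X;Y)$. The resulting distortion has mean at most $D$ and standard deviation at most $CD/\sqrt n$. So (3) and iv give $E_{P_j}L_n\le nI(X;Y)+C\sqrt n$. Moreover, by i and ii,
$$I(X;Y)\le-\lambda D-E\log\frac{dP_j}{df}(X)+\frac Cn.$$
With $\mathsf M$ as in (4), the relative entropy therefore satisfies
$$\mathrm{KL}(P_j^n\|\mathsf M)=E_{P_j}L_n+n\lambda D+nE\log\frac{dP_j}{df}(X)\le C\sqrt n. \tag{7}$$

For a codeword $y$ put $\bar V_y=n^{-1}\sum_iV_{y_i}$. Let $\delta=n^{-1/5}$, and let $\mathcal E$ be the set of $x$ whose codeword $y$ has $\|\hat P_x-\bar V_y\|>\delta$.

For independent observations, the distance between the empirical distribution and its mean has expectation at most $n^{-1/2}$. By McDiarmid's inequality it exceeds $\delta$ with probability at most $\exp(-n^{3/5}/8)$. By (4), the same bound holds for $\mathsf M(\mathcal E)$. Since
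$$\mathrm{KL}(P_j^n\|\mathsf M)\ge P_j^n(\mathcal E)\log\frac1{\mathsf M(\mathcal E)}-\log2,$$
(7) gives $P_j^n(\mathcal E)\le Cn^{-1/10}$.

Hence, with $P_j^n$-probability at least $1/2$, the codeword lies in $\mathcal Y_j=\{y:\|\bar V_y-P_j\|\le2\delta\}$. These sets are disjoint, so one of them has Kraft sum at most $1/N$. Shorten the lengths in this set by $\log N$, add $\log2$ to all lengths, and round up to whole bits. Kraft's inequality still holds, so $L_n^*(P_j,D)\le E_{P_j}L_n-\frac12\log N+2\log2$. ∎

Condition iv holds in all our applications, by Section 5.

**Theorem 2: the second and third cases.** Rescale so that $D=d/2$. Take $\lambda=1$ and $f(dx)=\pi^{-d/2}dx$. Then $G_f\equiv1$ and $X=Y+W$ with $W\sim N(0,I/2)$, so i and ii hold.

Let $h=10\pi\sqrt{d/\log n}$. Give each nonzero point of $h\mathbb Z^d\cap\mathbb B_r$ a weight in $[0,n^{-1/10}]$ that is a multiple of $n^{-1/8}$, and put the remaining mass at the origin. If $r\ge1$ and there are at most $n^{1/20}$ lattice points, this defines $N$ distributions with
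$$\log N\ge c\,r^d(\log n)^{1+d/2}. \tag{8}$$
Let $\nu$ be the difference of two of them. Parseval's identity on $[-\pi/h,\pi/h]^d$ gives
$$\|P_i-P_j\|^2=c\int|\hat\nu(\xi)|^2e^{-3|\xi|^2/4}d\xi\ge c\,e^{-d\pi^2/h^2}\sum_y\nu(\{y\})^2\ge c\,n^{-1/100-1/4}. \tag{9}$$
This proves iii.

In both cases under consideration, $Ee^{\beta|y+W|^\alpha}\le C'e^{C'|y|^\alpha}$, with $C'$ depending on the parameters. When $\alpha=2$ this uses $\beta<d/(2D)=1$. The mass away from the origin is at most $n^{-1/20}$. So for $r=(c'\log n)^{1/\alpha}$ with $c'$ small, all the $P_j$ belong to the class once $M\ge Ee^{\beta|W|^\alpha}+1$. Lemma 3 and (8) give the result. ∎

**Theorem 3 when $1/D\ge C_2\log n$, with $C_2$ large.** Rescale in the same way, so that the ball has radius $\rho=\sqrt{d/(2D)}$. Restrict $f$ to $\mathbb B_\rho$, and use the same distributions with $r=\rho/2$. Our lower bound on $D$ ensures that there are at most $n^{1/20}$ lattice points.

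For $y\in\mathbb B_r$, the restriction removes an event of probability at most $n^{-4}$ on which $|W|\ge\rho/2$. This lowers the second moment of $W$ by $O(n^{-2})$ and changes the norms in (9) by $O(n^{-4})$. So Lemma 3 applies, and (8) gives $cD^{-d/2}(\log n)^{1+d/2}$. ∎

The remaining cases require large contact sets inside a small ball. These are constructed in Section 7.

**Proposition 4 (Large contact sets).** *For every integer $\lambda\ge\lambda_0(d)$ and every real $\ell\ge\lambda$, there exist an admissible $f$ on $\mathbb B_1$ with density at most $2(\lambda/\pi)^{d/2}$, a number $\bar D$, and at least $\exp(c\lambda\ell^d)$ finitely supported distributions $Q_j$ on the contact set of $f$, such that*
$$\int D_f\,dQ_j=\bar D,\qquad \|P_i-P_j\|\ge e^{-C_3\ell}\quad(i\ne j),\qquad\text{where }P_j=Z_{Q_j}f.$$

**The remaining cases.** At contact points, $V_y$ is dominated by twice the $N(y,I/(2\lambda))$ law. Therefore $c/\lambda\le\bar D\le d/(2\lambda)$, and the fourth moment condition in ii holds at level $\bar D$.

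Take $\ell=(\log n)/(6C_3)$ and $\lambda=\lfloor c'\min\{1/D,\log n\}\rfloor$, with $c'$ so small that $\lambda\le\ell$ and $\bar D\ge D$. For $D\le D_0$ and large $n$ we have $\lambda\ge\lambda_0$. Shrink space by the factor $\sqrt{D/\bar D}$ and rescale the slope accordingly. This preserves the kernel distances. Lemma 3 gives
$$\Delta_n(\mathcal P_1,D)\ge c\min\{1/D,\log n\}(\log n)^d.$$
This is the required bound when $1/D\le C_2\log n$, and completes Theorem 3.

For large $M$, the class $\mathcal P(\alpha,\beta,M)$ contains every law on the ball of radius $\sqrt{D/D_0}$. After rescaling, Theorem 3 at level $D_0$ gives the first case of Theorem 2. ∎

## 7 The Construction of Large Contact Sets

The contact set will contain pieces of about $\lambda$ perturbed spheres. The perturbation has branch points at geometrically spaced distances. This allows polynomials of low degree to resolve fine detail on the surfaces.

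For $y=(y',y_d)\in\mathbb C^d$ write $t=\sum_ly_l^2$, and let $|y|$ be the Hermitian norm. Put $t_0=10^{-3}$. We choose a small $\sigma$, then a large $A$, then $\lambda_0$, all depending only on $d$. The constants in Steps 1–4 do not depend on $\sigma$ or $A$.

Let $p=\lfloor\sigma\lambda\rfloor\ge\sigma\lambda/2$ and $\kappa=1/(A-1)$. Let $s=2^k$ be the largest power of two with $ps^d\le\ell$, and put $m=ps^{d-1}$. Then
$$sm\le\ell,\qquad m^d\ge c\,p\,\ell^{d-1}. \tag{10}$$

**Step 1. The hypersurface.** For $1\le\nu\le k(d-1)$, let $l(\nu)\in\{1,\dots,d-1\}$ be congruent to $\nu$ modulo $d-1$, and set
$$w_\nu=\big(1+A^{-4\nu}y_{l(\nu)}^2\big)^{1/2},\qquad \operatorname{Re}w_\nu\ge0.$$
When $d=1$ there are no such terms. For each of the $m$ indices $j=(a,\varepsilon)$, with $1\le a\le p$ and $\varepsilon\in\{\pm1\}^{k(d-1)}$, define
$$\tau_j(y')=t_0\Big(1+\frac ap\Big)+\sum_\nu A^\nu(\varepsilon_\nu w_\nu-1),\qquad T_j=\sum_\nu A^\nu(1-\varepsilon_\nu),$$
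and let
$$U(y',\tau)=\prod_j\frac{\tau-\tau_j(y')}{1+T_j}.$$
By symmetry in the signs, $U$ is a real polynomial.

If $w^2=1+v^2$ and $\operatorname{Re}w\ge0$, then $|w-1|\le|v|$ and $\operatorname{Re}w\le1+|\operatorname{Re}v|$. Hence
$$|\tau_j+T_j-t_0(1+a/p)|\le\kappa|y'|,\qquad\operatorname{Re}\tau_j\le2t_0+\kappa|\operatorname{Re}y'|. \tag{11}$$
So all the $\tau_j$ lie in the half-strip
$$\Pi(y)=\{\tau:\operatorname{Re}\tau\le4t_0+\kappa|\operatorname{Re}y|,\ |\operatorname{Im}\tau|\le t_0+\kappa|y|\},$$
at distance at least $t_0$ from its boundary.

Write $\tau=z^2$ and $\Lambda=1+|y|+|z|$. We claim that, whenever $\tau$ is at distance at least $t_0/2$ from every $\tau_j$,
$$|U(y',\tau)|^{-2}+\left|\frac{1-U(y',t)^2/U(y',\tau)^2}{\tau-t}\right|\le e^{Cp\sqrt\Lambda},\qquad |U(y',t)|^2\le e^{Cp\sqrt{1+|y|}}. \tag{12}$$
Indeed, $1+T_j\le|\tau-\tau_j|+2\Lambda^2$ and $1+|t-\tau|\le\Lambda^2$. On expanding the product in the difference quotient, each of the first two terms is seen to be at most
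$$\prod_j\Big(1+\frac{2\Lambda^2}{|\tau-\tau_j|}\Big)^2\le\prod_j\Big(1+\frac{C\Lambda^4}{1+T_j}\Big)^2.$$
Likewise $|U(y',t)|\le\prod_j\big(1+(1+|y|)^2/(1+T_j)\big)$. Now use $\log(1+x)\le8x^{1/8}$ and, for large $A$,
$$\sum_j(1+T_j)^{-1/8}\le p\Big(1+\sum_\nu2^{\nu-1}A^{-\nu/8}\Big)\le2p.$$

**Step 2. A truncated Gaussian.** We use the classical construction of cutoffs by infinite convolution [22, §1.3]. Let $a_i=ci^{-5/4}$, $i\ge1$, sum to one, and put $\chi_0(z)=\prod_i\sinh(a_iz)/(a_iz)$. This is the Laplace transform of a symmetric law on $[-1,1]$. It is even, is at least 1 on $\mathbb R$, and satisfies
$$|\chi_0(z)|\le\exp\big(|\operatorname{Re}z|+C-|z|^{3/4}\big), \tag{13}$$
because $|\sinh v/v|\le e^{|\operatorname{Re}v|}\min\{1,1/|v|\}$.

Take a random vector whose independent coordinates are averages of $\lambda$ draws from this law, divided by $4\sqrt d$, and rotate it uniformly at random. Let $\omega$ be the convolution of its law with the indicator of $\mathbb B_{3/4}$. Then $\omega$ is radial, takes values in $[0,1]$, equals 1 on $\mathbb B_{1/2}$, and vanishes outside $\mathbb B_1$. By (13), $\Omega(y)=\int e^{2\lambda x\cdot y}\omega(x)\,dx$ satisfies
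$$|\Omega(y)|\le\exp\big(\lambda[2|\operatorname{Re}y|+C-c|y|^{3/4}]\big).$$

Let $\varphi(x)=(\lambda/\pi)^{d/2}e^{-\lambda|x|^2}$. By radial symmetry, the following are entire functions of $t$:
$$F(t)=\int e^{2\lambda x\cdot y}\varphi\,\omega\,dx,\qquad \mathsf E(t)=e^{\lambda t}-F(t)=\int e^{2\lambda x\cdot y}\varphi\,(1-\omega)\,dx.$$
Since $F=(\lambda/\pi)^{d/2}\int\Omega(y+i\xi)\varphi(\xi)\,d\xi$, the bound on $\Omega$ also holds for $F$, with a larger $C$. A Gaussian tail estimate gives, for large $\lambda$,
$$|\mathsf E(z^2)|\le Ce^{\lambda/64-\lambda/8}\le e^{-\lambda/10}\qquad\text{if }|\operatorname{Re}z|\le1/8. \tag{14}$$

For $\tau=z^2\in\Pi(y)$ we have
$$(\operatorname{Re}z)^2\le5t_0+2\kappa|y|,\qquad\operatorname{Re}\tau\le C+2\kappa|\operatorname{Re}y|+\sqrt{\kappa|y|}-|z|^{3/4}.$$
The first inequality follows from $(\operatorname{Re}z)^2=(|\tau|+\operatorname{Re}\tau)/2$, and the second from $|z|^{3/4}\le|\operatorname{Re}\tau|+3+\sqrt{\kappa|y|}$. Bounding $e^{\lambda\tau}$ and $F(\tau)$ separately gives
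$$|\mathsf E(\tau)|\le\exp\big(\lambda[C_4+2\kappa|\operatorname{Re}y|+3\sqrt{\kappa|y|}-c_4|z|^{3/4}]\big). \tag{15}$$

We deduce that, throughout $\Pi(y)$,
$$|\mathsf E(\tau)|\le\exp\big(-\lambda/20+p[\,|\operatorname{Re}y|+\tfrac14|y|^{3/4}-3|z|^{3/4}]\big). \tag{16}$$
To see this, let $z_0=2(C_4+2)/c_4$, and require $3\sigma\le c_4/2$ and $3\sigma z_0\le1/20$. There are three cases.

- If $\kappa|y|\le t_0$ and $|z|^{3/4}\le z_0$, then $|\operatorname{Re}z|\le1/8$, and (14) suffices.
- If $\kappa|y|\le t_0$ and $|z|^{3/4}>z_0$, the bracket in (15) is at most $-1-\frac12c_4|z|^{3/4}$.
- If $\kappa|y|>t_0$, then $C_4+1+3\sqrt{\kappa|y|}\le C(\kappa|y|)^{3/4}$. For large $A$ this is at most $\sigma|y|^{3/4}/8$, and $2\kappa\le\sigma/2$. So (15) suffices again.

**Step 3. Interpolation.** Let $\chi=\chi_0^p$. With $t=\zeta^2$ and $\tau=z^2$, put
$$K(t,\tau)=1-\big(1-\chi(\zeta-z)\big)\big(1-\chi(\zeta+z)\big).$$
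This is even in $\zeta$ and in $z$, so it is entire in $(t,\tau)$. Also $K(t,t)=1$. We have $|\operatorname{Re}\zeta|\le|\operatorname{Re}y|$ and $|\zeta|\ge|y|-2|\operatorname{Re}y|$. Thus (13) gives, on $\Pi(y)$,
$$|K(t,\tau)|\le\exp\big(p[C+4|\operatorname{Re}y|+C|y|^{1/2}-|y|^{3/4}+|z|^{3/4}]\big). \tag{17}$$

Define
$$H(y)=\frac1{2\pi i}\oint \mathsf E(\tau)K(t,\tau)\,\frac{1-U(y',t)^2/U(y',\tau)^2}{\tau-t}\,d\tau,$$
where the contour encloses all the $\tau_j(y')$. These are the only poles, so $H$ is entire. It is real on $\mathbb R^d$.

By (12), (16) and (17), the integrand decays along the half-strip, and we may move the contour to $\partial\Pi(y)$. After the square-root terms are absorbed, the same bounds leave a factor $e^{-|z|^{3/4}}$, whose integral over this contour is at most $C$. Estimating $U^2\chi$ by (12) and (13) as well, we obtain
$$e^{\lambda/20}|H(y)|+|U(y',t)^2\chi(\zeta)|\le\exp\big(p[C+5|\operatorname{Re}y|-\tfrac12|y|^{3/4}]\big). \tag{18}$$

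**Step 4. The measure $f$.** By (18) and the Paley–Wiener theorem [22, Theorem 7.3.1],
$$H(y)-e^{-\lambda/40}U(y',t)^2\chi(\zeta)=\int e^{2\lambda x\cdot y}\psi(x)\,dx,$$
where $\psi$ is real, is supported in $\mathbb B_{3\sigma}$, and satisfies $|\psi|\le C\lambda^de^{-\lambda/40+Cp}$. For small $\sigma$ and large $\lambda$, this implies $|\psi|\le\varphi/2$. Define
$$f(dx)=(\lambda/\pi)^{d/2}(\omega+\psi/\varphi)\,dx.$$
This is a positive measure on $\mathbb B_1$. Its density is at most $2(\lambda/\pi)^{d/2}$ everywhere, and at least $\frac12(\lambda/\pi)^{d/2}$ on $\mathbb B_{1/2}$. For real $y$,
$$e^{\lambda t}\big(1-G_f(y)\big)=\mathsf E(t)-H(y)+e^{-\lambda/40}U(y',t)^2\chi(|y|). \tag{19}$$

If $t\le3t_0$, Cauchy's formula gives
$$\mathsf E(t)-H(y)=\frac{U(y',t)^2}{2\pi i}\int_{\partial\Pi(y)}\frac{\mathsf E(\tau)K(t,\tau)}{U(y',\tau)^2(\tau-t)}\,d\tau.$$
By (12), (16) and (17), its absolute value is at most $U(y',t)^2e^{-\lambda/20+Cp}$.

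If $3t_0<t\le1$, then $\mathsf E(t)\ge0$. Also $t$ is at distance at least $t_0/2$ from every $\tau_j$, so (12) and (18) give $|H(y)|\le U(y',t)^2e^{-\lambda/20+Cp}$.

Since $\chi(|y|)\ge1$, expression (19) is nonnegative in both cases once $\sigma$ is small. For $|y|>1$ we have $G_f(y)\le G_f(y/|y|)$. Thus $f$ is admissible.

Let $\mathcal I=[-\sqrt{t_0/d},\sqrt{t_0/d}]$, and write $+$ for the all-plus sign vector. For $y'\in\mathcal I^{d-1}$ we have $|y'|^2\le t_0\le\tau_{(a,+)}(y')\le3t_0$. So the contact set contains the compact set
$$S=\{y\in\mathbb R^d:\ y'\in\mathcal I^{d-1},\ |y|^2=\tau_{(a,+)}(y')\text{ for some }a\},$$
and every pair $(y',a)$ occurs in it.

**Step 5. Polynomials on $S$.** From here on, constants may depend on the chosen $\sigma$ and $A$. We claim that every polynomial $q(y',t)$ of degree less than $m$ in each variable satisfies
$$\text{every coefficient of }q\text{ has modulus at most }\ e^{Csm}\max_{y\in S}|q(y',|y|^2)|. \tag{20}$$

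First consider one variable $v$. Let $b_0=1$ and $2\le b_i/b_{i-1}\le A^{2d}$, and let $w_i^2=1+v^2/b_i^2$. Let $g$ be a polynomial in $v,w_1,\dots,w_k$ of total degree at most $N\ge1$. Write $|g|_r$ for its maximum modulus over $|v|\le r$ and all choices of the roots. Write $|g|_{\mathcal I}$ for its maximum modulus over $v\in\mathcal I$ with all roots positive. We show by induction that
$$|g|_{2b_k}\le e^{c_kN}|g|_{\mathcal I},\qquad c_k\le C2^k. \tag{21}$$
The case $k=0$ is Bernstein's inequality.

On $|v|>b_k$, every branch of $g/v^N$ is holomorphic, including at infinity. Therefore
$$|g|_{r'}\le(r'/r)^N|g|_r\qquad(r'\ge r>b_k). \tag{22}$$

For the inductive step, normalize so that $|g|_{2b_k}=1$. By the maximum principle, this value is attained over $|v|=2b_k$. Fix the corresponding branches of $w_1,\dots,w_{k-1}$ on $|v|>b_{k-1}$. With $\xi=v/b_k$, the function $g$ is then holomorphic on the fixed connected surface
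$$\Sigma=\{(\xi,w_k):w_k^2=1+\xi^2,\ 1/2<|\xi|<4\}.$$
The coordinate $\xi+w_k$ identifies $\Sigma$ with a plane domain.

The function $N^{-1}\log|g|$ is subharmonic on $\Sigma$, is at most $\log2$ by (22), and vanishes at a point with $|\xi|=2$. A sequence of subharmonic functions that is uniformly bounded above on a domain either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ [22, Theorem 4.1.9]. So these functions are bounded in $L^1$ on $\{1\le|\xi|\le2\}$ by an absolute constant.

Let $g^-$ be $g$ with the sign of $w_k$ reversed, and put $\tilde g=gg^-$. Averaging $\log|g|+\log|g^-|$ over that compact set shows that $|\tilde g|_{2b_k}\ge e^{-CN}$. Now $\tilde g$ is a polynomial of degree at most $2N$ in $v,w_1,\dots,w_{k-1}$, and $|\tilde g|_{\mathcal I}\le|g|_{\mathcal I}$. By (22) and the induction hypothesis,
$$e^{-CN}\le(b_k/b_{k-1})^{2N}e^{2c_{k-1}N}|g|_{\mathcal I}.$$
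So we may take $c_k=2c_{k-1}+C$, which proves (21).

Now fix $a$ and apply (21) to $q(y',\tau_{(a,+)}(y'))$, one coordinate of $y'$ at a time. This bounds $|q(y',\tau_j(y'))|$ by $e^{Csm}\max_S|q|$, for *every* $j$ and every $y'$ in the unit polydisc.

For such $y'$, recover $q(y',\cdot)$ by Lagrange interpolation at the $m$ points $\tau_j$. By (11), they have modulus at most $Cs^C$, and points with different $\varepsilon$ are at least 1 apart. Points with the same $\varepsilon$ form a progression of $p$ terms and step $t_0/p$, so the product of the distances from one of them to the others is at least $c^p$. The Lagrange polynomials therefore have coefficients at most $(Cs^C)^m\le e^{Csm}$. Cauchy's estimates in $y'$ give (20).

**Step 6. The packing.** Let $y^+$ and $y^-$ maximize and minimize $D_f$ on $S$, and put $\bar D=\frac12[D_f(y^+)+D_f(y^-)]$.

Consider the real functions $q(y',|y|^2)e^{-\lambda|y|^2}$ on $S$, with $q$ as in Step 5, that vanish at $y^\pm$. By (20) they form a space of dimension $N$ with $m^d-2\le N\le m^d$. Choose points $y^{(1)},\dots,y^{(N)}\in S$ that maximize the absolute evaluation determinant of a basis. By Cramer's rule, the space contains functions $u_i$ with $u_i(y^{(j)})=\delta_{ij}$ and $|u_i|\le1$ on $S$.

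Give each $y^{(i)}$ a weight in $[0,1/(2N)]$ that is a multiple of $e^{-\ell}$. The remaining mass is at least $1/2$, so it can be divided between $y^+$ and $y^-$ to make $\int D_f\,dQ=\bar D$. By (10), the number of distributions obtained is at least $e^{N\ell/2}\ge\exp(c\lambda\ell^d)$.

It remains to separate the sources. Let $\nu$ be the difference of two of these distributions, with sources $P$ and $P'$. For some $i$ we have $|\int u_i\,d\nu|\ge e^{-\ell}$. By (20), (10) and $\lambda\le\ell$, there is a multi-index $\gamma$ with $|\gamma|\le(d+1)m$ such that
$$\Big|\int y^\gamma e^{-\lambda|y|^2}\nu(dy)\Big|\ge e^{-C\ell}.$$
This integral, multiplied by $(2\lambda)^{|\gamma|}/\gamma!$, is a Taylor coefficient of $e^{\lambda x\cdot x}Z_\nu(x)$. The multiplier is at least $(Cs^d)^{-Cm}\ge e^{-C\ell}$. Hence $|Z_\nu|\ge e^{-C\ell}$ somewhere on the unit polydisc.

On the polydisc of radius 2 we have $|Z_\nu|\le2e^{4d\lambda}$. The two-constants theorem, applied in each variable in turn, shows that $|Z_\nu|\ge e^{-C\ell}$ at some point of the real cube inscribed in $\mathbb B_{1/4}$. On $\mathbb R^d$ the function $Z_\nu$ is $C\sqrt\lambda$-Lipschitz, and the density of $f$ is bounded below on $\mathbb B_{1/2}$. Therefore
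$$e^{-C\ell}\le\int Z_\nu^2\,df=\int Z_\nu\,d(P-P')\le2\|P-P'\|.$$
This proves Proposition 4, and completes the proofs of Theorems 2 and 3. ∎
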